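# OPTIMUM MATCHINGS OF ALL CARDINALITIES IN $o(N^3)$ TIME, FOR GENERAL GRAPHS WITH POLYNOMIALLY BOUNDED INTEGER WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract :**

The primal-dual algorithms for weighted matching, and the cutting-plane algorithm of MINOUX, produce a maximum weight matching of every cardinality. For dense graphs on $N$ vertices, the bound for computing this family has stood at $O(N^3)$ since the 1970s, even in the bipartite case.

For general graphs with integer weights bounded by a polynomial in $N$, a deterministic algorithm is given which computes the family in time $N^3/2^{\Omega(\sqrt{\log N})}$. It is a reduction to the (min,+) matrix product: an $O(N^{3-\varepsilon})$ algorithm for that product yields the family in time $N^{3-\varepsilon/80}$, up to logarithmic factors. A converse holds already for bipartite graphs. For such weights, the family can therefore be computed in truly subcubic time if and only if all-pairs shortest paths can.

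It is also shown that $N^2/32-O(N)$ odd-set constraints may be needed to make the continuous relaxations of all cardinalities exact. MINOUX's quadratic bound on the number of cuts is thus of optimal order for this task.

## 1. - INTRODUCTION AND PROBLEM STATEMENT

Let $G=[X,U]$ be a simple graph on $N$ vertices. Its edges carry integer weights $w_{ij}$ of absolute value at most $N^c$, for a fixed $c$. We write (MP$[p]$) for the problem of finding a matching of maximum weight among those with $p$ edges. Its continuous relaxation is

$$(CMP[p])\qquad \text{Maximize } w.x\quad\text{subject to}\quad A.x\le \mathbb 1,\quad \mathbb 1.x=p,\quad x\ge0,$$

where $A$ is the vertex-edge incidence matrix. The *odd-set constraint* of an odd set $S\subset X$ bounds the sum of $x$ over the edges inside $S$ by $(|S|-1)/2$.

We study the **family problem**: solve (MP$[p]$) for every $p$.

The blossom algorithm of EDMONDS (1965) solves this problem on its way to the optimum (see WHITE 1967, KAIBEL and WALTER 2017). It performs one *search* per cardinality. In the implementations of GABOW (1973) and LAWLER (1976) a search costs $O(N^2)$, which gives $O(N^3)$ in all. MINOUX (1982) obtained the same family from a sequence of continuous matching problems, using at most $N^2/2$ odd-set constraints as cuts.

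Later progress has concerned a single optimum. GABOW and TARJAN (1991) find one in time $\tilde O(N^{2.5})$, where $\tilde O$ hides powers of $\log N$. CHANDRASEKARAN, VÉGH and VEMPALA (2016) reach an optimum perfect matching in $O(N\log N)$ cutting-plane iterations. Repeating these methods for each $p$ does not improve the cubic bound. The algorithms designed for the bipartite family problem (GASSNER and KLINZ 2010, ROSENMANN 2021) are cubic as well, and we know of no earlier $o(N^3)$ bound.

The difficulty is that a search is adaptive. Which edges matter at a given moment depends on everything that has happened before, and reading all the edges in every search already costs $N^3$. We address three questions.

- *Question 1 :* can the edges be priced against many dual solutions together, faster than against each in turn?
- *Question 2 :* can an exact search, with its shrinkings and expansions, be carried out with few pricing operations and $o(N^2)$ other work?
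- *Question 3 :* how much further can the time, or the number of cuts, be reduced?

Section 2 divides the family problem into independent sequences of searches. Section 3 answers Question 1, and Section 4, which is the main part of the paper, answers Question 2.

These results are combined in Section 5. The family problem is solved deterministically in time $N^3/2^{\Omega(\sqrt{\log N})}$, and in time $\tilde O(N^{3-\varepsilon/80})$ if the (min,+) product can be computed in time $O(N^{3-\varepsilon})$. The same bounds follow for all-pairs shortest paths in undirected graphs with negative edges but no negative cycle.

Section 6 answers Question 3. A truly subcubic algorithm for the family problem would give one for the (min,+) product, and the quadratic number of odd-set cuts cannot be reduced.

ALMAN and VASSILEVSKA WILLIAMS (2026) have announced a truly subcubic algorithm for all-pairs shortest paths with polynomially bounded integer weights. Granted that result, our reduction makes the family problem truly subcubic. The announcement is quoted from memory, and no theorem below depends on it.

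Several ingredients are borrowed. Section 3 adapts the counting method of CHAN, VASSILEVSKA WILLIAMS and XU (2023), which combines FREDMAN's subtraction trick with the dominance product of MATOUŠEK (1991). The priority queues of Section 4 follow GALIL, MICALI and GABOW (1986). The reduction of § 6.1 is modelled on lower bounds for dynamic matching (ABBOUD and VASSILEVSKA WILLIAMS 2014, DAHLGAARD 2016).

Throughout, numbers are polynomially bounded integers, and time is counted on a RAM with words of $O(\log N)$ bits. No improvement is claimed for real weights or for sparse graphs.

## 2. - REDUCTION TO INDEPENDENT SEQUENCES OF SEARCHES

This section recalls the search of the blossom algorithm and shows that many searches can be conducted side by side. In Sections 2 to 4 the graph is complete and has $n$ vertices. Its weights are **even** integers with $|w_{ij}|\le W=n^{O(1)}$.

### 2.1. - Structured solutions and searches

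A *structured solution* on a vertex set $V$ consists of a matching $K$, a laminar family of blossoms, and dual variables $\pi_i$ and $\mu_S\ge0$. A blossom $S$ is formed by an odd alternating cycle through vertices and smaller blossoms, and it contains $(|S|-1)/2$ edges of $K$. The *slack*

$$\pi_i+\pi_j+\sum_{S\ni i,j}\mu_S-w_{ij}$$

must be nonnegative on every edge of $V$, and zero on $K$ and on the cycles of the blossoms. Consequently

$$w(K)+\sum_{i\text{ exposed}}\pi_i=\sum_{i\in V}\pi_i+\sum_S\mu_S\frac{|S|-1}{2}.\tag{1}$$

For any other matching of $V$, the left side is at most the right side. Hence $K$ is optimum among the matchings with the same exposed vertices.

The *nodes* are the maximal blossoms and the vertices lying in no blossom. The solution is *normal* if the $\pi_i$ are integers and the $\mu_S$ are even integers.

A search starts from a normal solution with $K$ perfect. One or two exposed vertices, the *roots*, are added with dual value $W-\min(0,\min_i\pi_i)$, and alternating trees are grown from them. Each node, with its vertices, is *even*, *odd* or *free* (outside the trees).

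As the time $t$ runs, $\pi_i$ changes at rate $-1$ for even vertices and $+1$ for odd ones. For a blossom which is a node, $\mu_S$ changes at rate $+2$ if it is even and $-2$ if it is odd. The *events* are:

- an edge of zero slack joins an even node to a free node, and the tree grows;
- such an edge joins two even nodes of one tree, and a blossom is shrunk;
- an odd blossom has $\mu_S=0$, and is expanded;
- an edge of zero slack joins even nodes of different trees, $K$ is augmented, and the search stops.

A search with one root stops when a single node remains.

The following facts are classical (LAWLER 1976; GALIL, MICALI and GABOW 1986). There are $O(n)$ events. An even vertex stays even, and even nodes only merge. A node which is not even can only change label or be split. All vertices in the trees have dual values of the same parity, so events occur at integer times and normality is preserved.

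For an even vertex $u$, the number $f_u=\pi_u+t$ is constant. If $u$ and $v$ are even and lie in different nodes, the slack of $uv$ is $2(\tau_{uv}-t)$, where

$$\tau_{uv}=(f_u+f_v-w_{uv})/2 .$$

Only edges between different nodes, with at least one even end, can lose slack.

**Property 1 :** *Suppose the initial dual values are $O(nW)$. They remain so during any sequence of two-root searches, or during a single one-root search. Each search lasts less than some fixed $t_{\max}=O(nW)$.*

*Proof :* Let $\pi^*$ be the dual value of the roots. An even vertex $v$ can be exposed in place of a root without changing the dual variables. Thus (1) gives $|\pi_v-\pi^*|\le nW$. The same argument inside a blossom shows that its vertices have dual values within $nW$ of one another. An odd node is joined to an even vertex by an edge of zero slack, so its vertices satisfy $|\pi_v+\pi^*|\le 3nW$.

Whenever there are two even nodes, an edge between them gives $\pi^*\ge-2nW$. This is the case if there are two roots, and also if there is an odd node. So no $\pi_v$ is ever raised above $5nW$, and a two-root search lowers none below $-3nW$.

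In a one-root search, any edge from the root to another node gives $\pi^*\ge-O(nW)$. Finally, the $\mu_S$ are bounded through the edges of zero slack. □

### 2.2. - The prefix problem

Let the $n$ vertices be ordered. The **prefix problem** asks for an optimum perfect matching of the first $2k$ vertices, for every $k$. One two-root search leads from each such prefix to the next.

The family problem is a special case. Place $N$ dummy vertices after those of $G$, and join each of them to all of $X$ by edges of weight $0$. Give every remaining non-adjacent pair the weight $-N^{c+1}-1$, and double all weights.

Consider the prefix with $N-2p$ dummies. Its optimum avoids the non-adjacent pairs exactly when (MP$[p]$) is feasible, and then its edges in $G$ solve (MP$[p]$).

### 2.3. - Starting points

GABOW and TARJAN (1991) compute an optimum perfect matching, together with its blossoms and exact optimal dual variables, in time $\tilde O(n^{2.5})$ for weights such as ours.

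**Property 2 :** *For any vertex set of even size, a normal solution with $K$ perfect and dual values $O(nW)$ can be computed in time $\tilde O(n^{2.5})$.*

*Proof :* Only the normalization needs an argument. Add a root $r$ with edges of weight zero, and run an ordinary search, in time $O(n^2)$, until one node remains. By (1), all differences $\pi_i-\pi_j$ are then even integers of size $O(nW)$.

For an edge $ij$ on the cycle of a blossom $S$, we have $\sum_{S'\supseteq S}\mu_{S'}=w_{ij}-\pi_i-\pi_j$. Subtracting two such equations shows that every $\mu_S$ except the outermost is even and $O(nW)$.

Now dissolve each blossom containing $r$, adding $\mu_S/2$ to the dual values of its vertices, and delete $r$. No edge of $K$ or of a remaining cycle leaves a dissolved blossom, so the solution stays structured. The new value at $v$ has the form $\frac12[(\pi_v-\pi_i)+(\pi_v-\pi_j)+w_{ij}]$, an integer of size $O(nW)$. □

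The prefixes can therefore be divided into $B$ consecutive runs, each with its own starting solution. The runs are independent, but they use the same weight matrix.

## 3. - PRICING MANY DUAL SOLUTIONS AT ONCE

Let $d$ be an integer with $d^{20}\le n$, and set $B=d^9$. Suppose that the (min,+) product of two $d\times d$ matrices, with entries $n^{O(1)}$ in absolute value or infinite, costs $O(d^3/h)$, where $1\le h\le d$.

A search will issue two kinds of *requests*.

- A **minimum request** gives integers $\beta_v$ for the vertices of a set of *columns*. For each vertex $u$ outside that set, it asks for a column $v$ minimizing $\beta_v-w_{uv}$.
- A **counting request** refers to one of the $O(\log n)$ matrices $C_{uv}=\lfloor w_{uv}/2^i\rfloor$. It gives integers $\alpha_u$ on a set of *rows*, integers $\beta_v$ on a disjoint set of columns, and a number $m\in\{0,1,2,3\}$. It is guaranteed that
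$$x_{uv}=\alpha_u+\beta_v-C_{uv}\ge0$$
for every row and column. For each row $u$, it asks for the number of columns $v$ with $x_{uv}\le m$.

The guarantee will come from dual feasibility. It is what makes counting no harder than minimizing.

**Lemma 1 :** *Any $B$ requests can be answered together, deterministically, in time $\tilde O(n^2B/h)$.*

*Proof :* The minimum requests form a (min,+) product of an $n\times n$ matrix by an $n\times B$ matrix, which we cut into $d\times d$ blocks. Minimizers are recovered by storing the column index in the low-order bits.

For the counting requests we treat each matrix $C$ separately. A superscript $p$ refers to the $p$-th request, and $\alpha^p,\beta^p$ are $+\infty$ outside its rows and columns. Call a pair $(u,v)$ *low* for $p$ if $x^p_{uv}\le3$.

*Covering.* Initially all pairs are *uncovered*. Take the requests in groups of $d$. For each group compute $\min_p(\alpha^p_u+\beta^p_v)$ for all $u,v$, in time $O(n^2d/h)$. This identifies the uncovered pairs which are low for some request of the group.

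- If there are at most $n^2/d$ of them, record their values for all $d$ requests. This costs $O(n^2)$.
- Otherwise *cover* each of them, assigning it to a request $q$ of the group for which it is low. This costs $O(n^2d)$.

The second case occurs fewer than $d$ times, so at most $d^2$ requests receive pairs. At the end, the records give the contribution of the uncovered pairs to every count.

*Counting the covered pairs.* Fix a request $q$ which received pairs, and a value $\xi\in\{0,1,2,3\}$. Let $E$ be the 0-1 matrix of the pairs assigned to $q$ with $x^q_{uv}=\xi$. By the guarantee, these $O(d^2)$ matrices account for all covered pairs.

On $E$ we have $C_{uv}=\alpha^q_u+\beta^q_v-\xi$. Hence, for rows and columns common to $p$ and $q$, the condition $x^p_{uv}\le m^p$ reads

$$\beta^p_v-\beta^q_v\ \le\ m^p-\xi-\alpha^p_u+\alpha^q_u .$$

For each $p$, sort the common columns by the left side. For each row $u$ we must then sum $E_{uv}$ over an initial segment of this order.

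Cut each order into $d^3$ pieces of length at most $\lceil n/d^3\rceil$. The sums over initial segments made of whole pieces are the entries of one ordinary matrix product, of $E$ by an $n\times d^{12}$ matrix. The exponent of matrix multiplication is below $2.5$ (COPPERSMITH and WINOGRAD 1990), so this product costs $\tilde O(n^2d^6)$ by square blocks.

The remaining partial piece is summed directly for every $(u,p)$, at cost $O(n^2B/d^3)=O(n^2d^6)$. Over all the matrices $E$, the total is $\tilde O(n^2d^8)=\tilde O(n^2B/d)$. □

## 4. - A SEARCH WHICH READS FEW EDGES

Fix an integer $R\ge3$ with $R^4=O(n)$, and set

$$s=n/R,\qquad b=n/R^2 .$$

We show that a search can be carried out exactly with $\tilde O(R^3)$ requests and $\tilde O(n^2/R)$ other operations.

### 4.1. - Outline

The search is divided into *rounds*, and requests are made only at the opening of a round. During the round, the search sees only the edges that have been *listed*. We must list enough edges to keep every other slack nonnegative.

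Each vertex has a *gap*, which bounds how long it can wait before something happens to it. When a vertex becomes even, we look for the vertices whose gap it would reduce substantially, and we *mark* them. Marked vertices are treated by brute force, and the round ends when there are more than $b$ of them. A vertex will be marked only $O(\log^2n)$ times during the search.

### 4.2. - Opening a round

Let $t_0$ be the current time and $\pi^0$ the current dual values. Put $r_{uv}=\pi^0_u+\pi^0_v-w_{uv}$. The nodes at the opening are called *blocks*. A block is *large* if it has more than $s$ vertices, and *small* otherwise. Vertices even at the opening are *old*, and those which become even during the round are *new*.

The list of edges is emptied and the following data are prepared.

**(a) Gaps of the vertices which are not even.** For each such vertex $v$, list an edge of least slack between $v$ and an old vertex. Its slack is the gap $\gamma_v$. This takes one minimum request.

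**(b) Gaps of the old vertices.** Compute and list a minimum spanning tree on the old blocks, for the values $\tau_{uv}$. We use BORŮVKA's method, with $O(\log n)$ phases. In a phase the components are numbered. For each binary digit and each of its values, one minimum request has as columns the old vertices whose component number has that digit value. The answers give a cheapest edge leaving each component.

Let $v$ be old, in a block whose size lies in $[2^k,2^{k+1})$. We call $k$ the *rank* of $v$. Let $\tau$ be the least value such that the tree edges with $\tau_{ij}\le\tau$ put this block in a component of at least $2^{k+1}$ vertices, with $\tau=\infty$ if there is none. The gap is

$$\gamma_v=\min(\tau,t_{\max})-t_0 .$$

**(c) Large blocks.** The *core* of a large old block is the block itself. The core of any other large block $Y$ is the smallest blossom $Z\subseteq Y$ with $|Y\setminus Z|\le b$. These blossoms form a chain because $b<s/2$. The vertices of large blocks outside the cores form the *fringe*, which has at most $Rb=s$ elements.

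For each core $Z$, one minimum request finds, for every $u\notin Z$, a *best edge* $uv$ minimizing $\pi^0_v-w_{uv}$ over $v\in Z$.

**(d) Thresholds.** For each vertex $v$ of a small block with $\gamma_v\ge1$, let $\theta_v$ be the largest of $1,2,4,\dots$ such that $16(\theta_v-1)\le\gamma_v$. Thus $\theta_v>\gamma_v/32$.

These vertices are sorted into $O(\log^2n)$ *classes*. Those which are not even are sorted by threshold, and the old ones by threshold and rank.

### 4.3. - Deadlines and near vertices

The *clock* $c_v$ of an old vertex is $t-t_0$. The clock of a vertex which is not yet even is the time it has spent free since the opening.

Let $u$ be new, and put $\varphi_u=f_u-\pi^0_u-t_0$. We have $\varphi_u\ge0$, since $\pi_u$ does not decrease before $u$ becomes even. Let $v$ lie outside the block of $u$.

- If $v$ is not yet even, the slack of $uv$ is $r_{uv}+\varphi_u-c_v$. We set $\rho_{uv}=r_{uv}$ and $\psi_u=\varphi_u$.
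- If $v$ is old, the slack is $r_{uv}+\varphi_u-2c_v$ until $u$ and $v$ lie in one node, and it is constant afterwards. We set $\rho_{uv}=(r_{uv}-\gamma_u)/2$ and $\psi_u=(\varphi_u+\gamma_u)/2$. Then $\tau_{uv}=t_0+\rho_{uv}+\psi_u$.

Thus $\psi_u$ has one value for each of the two kinds of $v$. By feasibility at the opening, the definition of $\gamma_u$, and parity, $\rho_{uv}$ and $\psi_u$ are nonnegative integers. In both cases:

$$\text{the slack of }uv\text{ is nonnegative as long as }c_v\le\rho_{uv}+\psi_u.\tag{2}$$

The term $\rho_{uv}$ is known at the opening. It has the form $\alpha_u+\beta_v-w'_{uv}$, where $w'$ is $w$ or $w/2$. The numbers $\alpha_u,\beta_v$ may be taken to be integers, because the old vertices have dual values of equal parity.

For $v$ in a class with threshold $\theta$, put

$$x_{uv}=\lceil\alpha_u/\theta\rceil+\lceil\beta_v/\theta\rceil-\lfloor w'_{uv}/\theta\rfloor .$$

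Say that $v$ is *near* $u$ if it lies outside the block of $u$ and $\theta x_{uv}\le4(\theta-1)$. This is tested in constant time. Since $\rho_{uv}\le\theta x_{uv}\le\rho_{uv}+3(\theta-1)$, we have $x_{uv}\ge0$ and

$$\rho_{uv}<\theta\ \Longrightarrow\ v\text{ is near }u\ \Longrightarrow\ \rho_{uv}\le4(\theta-1).\tag{3}$$

The opening of the round is completed as follows.

**(e) Counts.** Each old class is cut into *cells* of at most $s$ vertices. The rows of such a cell are all the vertices which are not even.

For the other classes, pairs within one block must be avoided. Number the blocks. For each binary digit and each of its values, take the vertices of the class whose block number has that digit value, and cut them into cells of at most $s$ vertices. The rows of these cells are the vertices which are not even and whose block number has the opposite digit value.

There are $\tilde O(R)$ cells, and a vertex belongs to $O(\log n)$ of them. If $u$ is not even and $v$ is a vertex of a class outside the block of $u$, then some cell containing $v$ has $u$ as a row.

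One counting request per cell gives, for each of its rows $u$, the number of its vertices near $u$.

### 4.4. - The round

**Procedure 1**

*After the opening, run the search on the listed edges. Initially no vertex is marked. Apply the following rules before allowing the time to advance.*

*(i) Mark every new vertex $u$. List its edges to the marked vertices, to the fringe, and to its own block if that block is small. List its best edge to each core.*

*(ii) For every new vertex $u$, examine each class whose threshold exceeds $\psi_u$.*

- *If the class is not old, mark all its unmarked vertices near $u$.*
- *If it is old, find its unmarked blocks which contain a vertex near $u$. If there is exactly one, list all edges from $u$ to that block. If there are several, mark all their vertices.*

*(iii) Mark a vertex of a class when its clock reaches its threshold. Mark the old vertices of gap zero in small blocks just before the time first advances.*

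*(iv) Whenever a vertex is marked, list its edges to all new vertices.*

*(v) End the round at once if more than $b$ vertices are marked, or if a core is expanded.*

The vertices of an old block have the same gap and the same clock, so they are marked together.

**Lemma 2 :** *No slack becomes negative during a round. The rounds therefore constitute a valid search of the complete graph.*

*Proof :* The search itself protects the listed edges. Consider an unlisted edge between different nodes, with at least one even end, while the time advances.

If both ends are old, their blocks are joined by listed tree edges whose values $\tau$ are no larger than that of the edge. The ends are merged, or the search stops, before the slack can become negative.

If one end is old and the other is not yet even, the slack is at least that of the edge listed in (a).

Otherwise the edge is $uv$ with $u$ new. By (i) and (iv), $v$ is neither marked nor in the fringe. If $v$ is in a core, all dual values in that core have moved together, so the listed best edge from $u$ has no larger slack.

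There remains an unmarked vertex $v$ in a small block, which by (i) is not the block of $u$. If $\gamma_v=0$, then $v$ is not old, by (iii). Its edge listed in (a) keeps its clock at zero, and (2) applies.

If $\gamma_v\ge1$, then $c_v\le\theta_v$ by (iii). Suppose $\rho_{uv}+\psi_u<\theta_v$. Then $\psi_u<\theta_v$, and $v$ is near $u$ by (3). Rule (ii) would have marked $v$ or listed $uv$. Hence $c_v\le\theta_v\le\rho_{uv}+\psi_u$, and (2) applies again. □

### 4.5. - Number of rounds and complexity

**Lemma 3 :** *A search has $O(n\log^2n)$ markings and $O(R^2\log^2n)$ rounds.*

*Proof :* The *status* of a vertex at an opening is "not even" or its rank. It changes $O(\log n)$ times.

While the status is unchanged, the gap does not increase from one opening to the next. For a vertex which is not even, this is because its slacks to even vertices do not increase. For an old vertex, it is because the values $\tau_{ij}$ are constant, even vertices are only added, and even nodes only merge.

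We claim that, at the next opening, every marked vertex has changed status or has had a positive gap reduced by at least the fraction $1/32$.

- A vertex marked by (i) has become even.
- Suppose (ii) marks a vertex $v$ which is not even. By (3), its edge to $u$ has slack at most $\rho_{uv}+\psi_u\le5(\theta_v-1)\le5\gamma_v/16$.
- Suppose (ii) marks several old blocks of rank $k$ and threshold $\theta$. They are joined through $u$ by edges with $\tau\le t_0+5(\theta-1)$, and together they have at least $2^{k+1}$ vertices. For each of these vertices the rank has increased, or the new gap is at most $5\gamma_v/16$.
- If a clock reaches $\theta_v$, the gap has fallen by at least $\theta_v>\gamma_v/32$, unless the status has changed.
- An old vertex of gap zero is marked only after the listed edges with $\tau=t_0$ have been processed. Its rank has then increased.

Gaps are nonnegative integers of size $O(nW)$. So each vertex is marked $O(\log^2n)$ times, and $O(n\log^2n/b)$ rounds end through an excess of marks.

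Now suppose that the core of a block $Y$ is expanded. By the minimality of the core, every resulting node inside $Y$ misses more than $b$ vertices of $Y$. At most one of these nodes has size above $|Y|/2$. Hence more than $b$ vertices of $Y$ have become even, or lie in nodes which are not even and have at most half the former size. This happens $O(\log n)$ times to each vertex, so $O(n\log n/b)$ rounds end in this way. □

**Lemma 4 :** *A search uses $\tilde O(R^3)$ requests and $\tilde O(n^2/R)$ other operations.*

*Proof :* An opening makes $\tilde O(R)$ requests and $\tilde O(nR)$ other operations. By Lemma 3 the totals are $\tilde O(R^3)$ and $\tilde O(nR^3)=\tilde O(n^2/R)$.

Each vertex is new at most once in the search. Rules (i) and (ii) list $\tilde O(s)$ edges for it, and rule (iv) lists at most $b$ edges per marking. So these rules list $\tilde O(ns)$ edges in all.

We next implement rule (ii). For a new vertex $u$, test the marked vertices directly, and subtract those near $u$ from the counts of their cells. This costs $\tilde O(b+R)$. The counts for $u$ are kept up to date as further vertices are marked. A cell with a positive remaining count contains an unmarked vertex near $u$, which a scan finds in time $O(s)$.

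In a class which is not old, every scan leads to a marking. In an old class, the first block found is also subtracted from the counts, in time $O(s)$, and every further scan leads to a marking. There are therefore $\tilde O(n)$ scans in the search, and rule (ii) costs $\tilde O(ns)$.

It remains to find the next event among the listed edges. Listed edges between even vertices are kept in a heap ordered by $\tau$, and are discarded when found to lie inside a node. Odd blossoms are kept in a heap ordered by expansion time.

The vertices which are not even are arranged so that each of their blossoms is an interval. The vertices of such a node share the same clock. For each vertex we store the least clock value at which a listed edge becomes tight or rule (iii) applies. A range-minimum tree gives the least value in each node, and a third heap orders the free nodes.

After an initialization of $\tilde O(n)$ per round, each event, marking and listed edge costs $O(\log n)$ amortized time. The total is $\tilde O(ns)=\tilde O(n^2/R)$. □

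## 5. - THE NEW ALGORITHM

### 5.1. - Statement and complexity

**Algorithm 1** (optimum matchings of all cardinalities)

*(a) Form the prefix problem of § 2.2, with $n=2N$. Set $d=\lfloor N^{1/20}\rfloor$, $B=d^9$ and $R=\max(3,\lceil h^{1/4}\rceil)$.*

*(b) Divide the prefixes into $B$ runs of nearly equal length. Compute the starting solution of each run by Property 2.*

*(c) In each run, perform the successive searches by Procedure 1. Suspend a run when it issues a request.*

*(d) When every run is suspended or finished, answer the pending requests by Lemma 1, and resume (c).*

**Theorem 1 :** *Suppose that the (min,+) product of $d\times d$ matrices with polynomially bounded integer entries can be computed in time $O(d^3/h(d))$, where $1\le h(d)\le d$. Then, for general graphs with polynomially bounded integer weights, the family problem and the prefix problem can be solved in time*

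$$\tilde O\big(N^3/h(\lfloor N^{1/20}\rfloor)^{1/4}\big).$$

*The reduction is deterministic.*

*Proof :* Correctness follows from Lemma 2 and equation (1).

Step (b) costs $\tilde O(Bn^{2.5})=\tilde O(n^3/d)$. By Lemma 4, step (c) costs $\tilde O(n^3/R)$ in all, and each run issues $\tilde O(R^3n/B)$ requests. This last number bounds the executions of step (d), each of which costs $\tilde O(n^2B/h)$. The total is

$$\tilde O\big(n^3/d+n^3/R+n^3R^3/h\big)=\tilde O\big(n^3/h^{1/4}\big).\qquad\square$$

CHAN and WILLIAMS (2016), derandomizing WILLIAMS (2014), compute the (min,+) product deterministically in time $d^3/2^{\Omega(\sqrt{\log d})}$. This saving absorbs the logarithmic factors.

**Corollary 1 :** *For polynomially bounded integer weights, optimum matchings of all cardinalities in a general graph can be computed deterministically in time $N^3/2^{\Omega(\sqrt{\log N})}$. If the (min,+) product with polynomially bounded integer entries can be computed in time $O(N^{3-\varepsilon})$, they can be computed in time $\tilde O(N^{3-\varepsilon/80})$.*

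### 5.2. - Undirected shortest paths with negative edges

A negative undirected edge cannot be replaced by two opposite arcs, since these form a negative circuit. Shortest paths in this setting are classically reduced to matching.

**Corollary 2 :** *Let a connected undirected graph have polynomially bounded integer lengths and no negative cycle. The lengths of the shortest simple paths between all pairs of vertices can be computed within the bounds of Theorem 1 and Corollary 1.*

*Proof :* Let $F$ be the set of negative edges, and $T$ the set of vertices of odd degree in $F$. Compute the distances for the absolute values of the lengths, by $O(\log N)$ (min,+) products. Let $Y$ contain three copies of each vertex of $T$ and two copies of every other vertex.

Taking the symmetric difference with $F$ turns $\{i,j\}$-joins into $(T\triangle\{i,j\})$-joins. By EDMONDS and JOHNSON (1973), the required length for $i\ne j$ is therefore the length of $F$ plus the minimum distance of a perfect matching of $Y$ deprived of one copy of $i$ and one of $j$.

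Use minus twice the distances as weights, and solve $Y$ once by Property 2. For each $i$, add a root joined with weight zero to one copy of $i$, and with prohibitive negative weight to the other vertices. At the end of the one-root search, (1) gives the optimum weight with any one vertex exposed, and hence the answers for all $j$.

These $N$ searches are independent and take place in one graph on $O(N)$ vertices. They can be distributed among $B$ runs as in Algorithm 1. □

## 6. - LOWER BOUNDS ON THE TIME AND ON THE NUMBER OF CUTS

Both results of this section use the same construction. Take a graph $H$ of even order, with nonnegative integer costs $c_{ij}$. After its vertices place $k$ quadruples $a_q,a'_q,z_q,z'_q$, for $q=1,\dots,k$.

The vertices $a_q$ and $a'_q$ will be joined to $H$. The vertex $z_q$ is joined only to $a_q$, and $z'_q$ only to $a'_q$, at cost zero. Let $V_q$ be the prefix ending at $a'_q$. A perfect matching of $V_q$ consists of the earlier pendant edges and a perfect matching of $H+a_q+a'_q$.

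Number the vertices $1,\dots,N$ in this order. Choose $P$ larger than the sum of all costs, and give the edges the weights

$$w_{ij}=P(2N-i-j)-c_{ij}.$$

A matching of cardinality $|V_q|/2$ which covers a set other than $V_q$ loses at least $P$ in the first term. So, if $V_q$ has a perfect matching, the optimum matchings of this cardinality are its perfect matchings of minimum cost.

### 6.1. - Equivalence with all-pairs shortest paths

Call a problem *truly subcubic* if, for every polynomial bound on its integer data, it can be solved in time $O(N^{3-\varepsilon})$ for some $\varepsilon>0$.

VASSILEVSKA WILLIAMS and WILLIAMS (2018) proved that all or none of the following are truly subcubic: directed all-pairs shortest paths, the (min,+) product, and the detection of a negative triangle in a weighted complete tripartite graph.

**Theorem 2 :** *For polynomially bounded integer weights, all or none of the following are truly subcubic:*

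1. *directed all-pairs shortest paths;*
2. *the family problem in general graphs;*
3. *computing only the optimum values of all the problems (MP$[p]$) in bipartite graphs.*

*Proof :* Theorem 1 leads from the first problem to the second, and the second contains the third. It remains to reduce negative triangle detection to the third.

Let the three parts be $I=\{1,\dots,k\}$, $J$ and $L$, each of size $k$. Add a constant to all triangle costs to make them nonnegative. In $H$, represent each $j\in J$ by an edge $j'j''$ of cost zero, and each $l\in L$ by an edge $l'l''$ of cost zero. Give the edges $a_qj'$, $j''l'$ and $l''a'_q$ the costs of $qj$, $jl$ and $lq$.

The resulting graph is bipartite and has $8k$ vertices. A perfect matching of $H+a_q+a'_q$ consists of edges $a_qj'$, $j''l'$, $l''a'_q$ for one pair $(j,l)$, together with edges of cost zero. Its minimum cost is that of a cheapest triangle through $q$. The $k$ corresponding optimum values decide whether the original graph has a negative triangle. □

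### 6.2. - A quadratic number of cuts is necessary

**Theorem 3 :** *For every $N$ divisible by 8, there is a graph on $N$ vertices, with positive polynomially bounded integer weights, having the following property. Let $\mathcal F$ be a family of odd-set constraints whose addition makes the value of (CMP$[p]$) equal to that of (MP$[p]$), for every feasible $p$. Then*

$$|\mathcal F|\ge N^2/32-N/8 .$$

*Proof :* Let $k=N/8$ and $m=2k$. Take for $H$ a ladder, with rungs $u_iv_i$ of cost $0$ for $1\le i\le m$, and rails $u_iu_{i+1}$, $v_iv_{i+1}$ of cost $1$ for $1\le i<m$. Join every $a_q$ to $u_1$ and $v_1$, and every $a'_q$ to $u_m$ and $v_m$, at cost $0$.

For $i<m$, the vertex $a_q$ and the first $i$ rungs form an odd set. A perfect matching of $H+a_q+a'_q$ must therefore use a rail between rungs $i$ and $i+1$. Its cost is at least $m-1$, and rails taken alternately on the two sides attain this value.

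For $1\le q\le k$ and $1\le i<m$, define a fractional matching $x^{q,i}$ as follows:

- the value $\frac12$ on the odd cycle $a_q,u_1,\dots,u_i,v_i,\dots,v_1$;
- the value $\frac12$ on the odd cycle $a'_q,u_m,\dots,u_{i+1},v_{i+1},\dots,v_m$;
- the value $1$ on the pendant edges of index less than $q$.

It covers exactly $V_q$ and has cost $m-2$. Its weight thus exceeds that of every matching of the same cardinality, so it must violate the constraint of some set $S$ of $\mathcal F$.

Twice the sum of $x^{q,i}$ inside $S$ is an integer, and the violation makes it at least $|S|$. Hence $S\subseteq V_q$, and no edge of the support leaves $S$. Being odd, $S$ contains exactly one of the two cycles.

It follows that $S$ determines $(q,i)$. The index $q$ is the largest for which $S$ contains $a_q$ or $a'_q$. The intersection of $S$ with the ladder is either its first $i$ rungs or its last $m-i$ rungs, which gives $i$. Therefore $|\mathcal F|\ge k(m-1)=N^2/32-N/8$. □

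Thus any method which certifies every cardinality by odd-set constraints must generate $\Omega(N^2)$ different cuts in the worst case, however it selects or discards them.

## REFERENCES

ABBOUD A., VASSILEVSKA WILLIAMS V. (2014) "Popular conjectures imply strong lower bounds for dynamic problems". *Proc. 55th FOCS.*

ALMAN J., VASSILEVSKA WILLIAMS V. (2026) "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs". Preprint, quoted from memory.

CHAN T.M., VASSILEVSKA WILLIAMS V., XU Y. (2023) "Fredman's trick meets dominance product: fine-grained complexity of unweighted APSP, 3SUM counting, and more". *Proc. 55th STOC.*

CHAN T.M., WILLIAMS R. (2016) "Deterministic APSP, orthogonal vectors, and more: quickly derandomizing Razborov-Smolensky". *Proc. 27th SODA.*

CHANDRASEKARAN K., VÉGH L.A., VEMPALA S.S. (2016) "The cutting plane method is polynomial for perfect matchings". *Math. Oper. Res.* 41, pp. 23-48.

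COPPERSMITH D., WINOGRAD S. (1990) "Matrix multiplication via arithmetic progressions". *J. Symbolic Computation* 9, pp. 251-280.

DAHLGAARD S. (2016) "On the hardness of partially dynamic graph problems and connections to diameter". *Proc. 43rd ICALP.*

EDMONDS J. (1965) "Maximum matching and a polyhedron with 0,1-vertices". *J. Res. Nat. Bureau Standards* 69B, pp. 125-130.

EDMONDS J., JOHNSON E.L. (1973) "Matching, Euler tours and the Chinese postman". *Mathematical Programming* 5, pp. 88-124.

GABOW H.N. (1973) Ph.D. dissertation on the implementation of matching algorithms, Stanford University.

GABOW H.N., TARJAN R.E. (1991) "Faster scaling algorithms for general graph-matching problems". *J. ACM* 38, pp. 815-853.

GALIL Z., MICALI S., GABOW H.N. (1986) "An O(EV log V) algorithm for finding a maximal weighted matching in general graphs". *SIAM J. Computing* 15, pp. 120-130.

GASSNER E., KLINZ B. (2010) "A fast parametric assignment algorithm with applications in max-algebra". *Networks* 55, pp. 61-77.

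KAIBEL V., WALTER M. (2017) "A note on matchings constructed during Edmonds' weighted perfect matching algorithm". arXiv:1703.09505.

LAWLER E.L. (1976) *Combinatorial Optimization: Networks and Matroids.* Holt, Rinehart and Winston.

MATOUŠEK J. (1991) "Computing dominances in $E^n$". *Information Processing Letters* 38, pp. 277-278.

MINOUX M. (1982) "A new polynomial cutting-plane algorithm for maximum weight matchings in general graphs". Publication 302, Centre de recherche sur les transports, Université de Montréal.

ROSENMANN A. (2021) "Computing the sequence of k-cardinality assignments". arXiv:2104.04037.

VASSILEVSKA WILLIAMS V., WILLIAMS R. (2018) "Subcubic equivalences between path, matrix, and triangle problems". *J. ACM* 65, article 27.

WHITE L.J. (1967) "A parametric study of matchings and coverings in weighted graphs". Doctoral thesis, University of Michigan.

WILLIAMS R. (2014) "Faster all-pairs shortest paths via circuit complexity". *Proc. 46th STOC.*
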